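\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\Winf}{W_{2,\ell^\infty}}
\newcommand{\rd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Delocalization of Bias by One-Step Contraction]{Delocalization of Bias for Unadjusted Langevin: A Proof by One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Cheng, Niles-Weed and Weare proved that, for strongly log-concave targets with sparse interactions, the $\Winf$ bias of the unadjusted Langevin algorithm grows only polylogarithmically with the dimension $d$. A gradient step need not contract the $\ell^\infty$ norm, so their proof follows products of Hessians over many steps. We show that a single gradient step does contract a comparable norm, the largest of the exponentially weighted Euclidean norms centered at the nodes of the interaction graph. The classical one-step coupling then gives their theorem, under the same assumptions, for the same step sizes and with no loss in the explicit constants. A short refinement gives the optimal factor $\sqrt{\log(2d)}$ on graphs of polynomial growth and a smaller power of the condition number.
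\end{abstract}

\maketitle

\section{Introduction}
Let $\pi\propto\exp(-V)$ be a probability distribution on $\bR^d$. It is invariant for the Langevin diffusion
\begin{equation}\label{eq:LD}
\rd Y_t=-\nabla V(Y_t)\,\rd t+\sqrt2\,\rd B_t\,,
\end{equation}
driven by a standard Brownian motion $B$. Freezing the drift on time intervals of length $h>0$ gives the unadjusted Langevin algorithm
\begin{equation}\label{eq:ULA}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt2\,(B_{(k+1)h}-B_{kh})\,.
\end{equation}
We write $\rho_{kh}$ for the law of the $k$-th iterate and $\pi_h$ for the invariant law of this chain.

\subsection{Motivation}
The bias $W_2(\pi_h,\pi)$ is of order $\sqrt d$ at fixed $h$, even for a standard Gaussian. Chen, Cheng, Niles-Weed and Weare \cite{CCNW} discovered that, when the variables interact sparsely, no small group of coordinates carries much of this error. They called the effect \emph{delocalization of bias} and quantified it with the metric
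\[
\Winf(\mu,\nu)=\inf\Big\{\sqrt{\bE[|X-Y|_\infty^2]}:\ X\sim\mu,\ Y\sim\nu\Big\}\,.
\]
After multiplication by $\sqrt K$, this metric dominates the $W_2$ distance between the marginals on any $K$ coordinates.

For a product measure their argument is short, because $x\mapsto x-h\nabla V(x)$ contracts the $\ell^\infty$ norm. For a general sparse potential this contraction fails, and most of their proof is spent compensating for that. The purpose of this paper is to show that, after a change of norm, the short argument covers the sparse case as well.

\subsection{Literature review}
We work under the usual convexity and smoothness hypothesis.
\begin{assumption}\label{ass:convex}
The potential $V$ is in $C^2(\bR^d)$, and there are constants $0<\alpha\le\beta$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ everywhere. We set $\kappa=\beta/\alpha$.
\end{assumption}
In this setting, driving \eqref{eq:LD} and \eqref{eq:ULA} with the same noise and contracting at every step gives $W_2(\pi_h,\pi)=O(\kappa\sqrt{hd})$ \cite{Dalalyan,DM}. Pedrotti and Whalley \cite{PW} recently obtained the bound $6h\sqrt{\kappa\beta d}$.

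We know of two approaches to delocalization under sparse interactions. The original proof \cite[Appendix C]{CCNW} expands a product of $N$ matrices of the form $I-h\nabla^2V$ in powers of $h$. It uses sparsity for the terms of low degree and a tail estimate for the others, and then inserts the resulting $\ell^\infty$ bounds into a coupling over blocks of $N$ steps. The same authors extend this multi-step method to Hamiltonian Monte Carlo and underdamped Langevin in \cite{CCNW2}. The second approach, due to Lacker and Zhou \cite{LZ}, analyzes a hierarchy of inequalities for the relative entropies of all marginals. It allows weaker hypotheses than convexity and gives bounds free of $d$. These bounds concern individual marginals rather than $\Winf$, and they require smaller steps and carry a higher power of $\kappa$.

A one-step argument appears in \cite[Theorem 1.4]{LZ}, where it is credited to Yifan Chen. It assumes that the off-diagonal part of the Hessian has $\ell^\infty$ operator norm less than $\alpha$, which sparsity does not imply. Related bounds on marginals are obtained by Stein's method in \cite{CLT}, and under rotation-invariant hypotheses in \cite{CPW}.

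The tool we bring to the problem is classical. Conjugating a local operator by an exponential weight is the method of Combes and Thomas \cite{CT}. Weighted $\ell^2$ spaces are standard for infinite systems of diffusions \cite{SS}, and a supremum over the center of the weight defines the uniformly local norms used for PDEs on unbounded domains \cite{MS}. Our contribution is the observation that such a norm makes the multi-step analysis unnecessary.

\subsection{Main results}
\subsubsection{A norm in which one step contracts}
Let $D(i,j)$ be the number of interactions needed to link the variables $i$ and $j$, as defined in Section \ref{sec:graph}. With $\theta=1/(7\kappa)$ and the convention $e^{-\infty}=0$, put
\begin{equation}\label{eq:norm}
\|x\|_i^2=\sum_{j=1}^d e^{-2\theta D(i,j)}|x^{(j)}|^2\,,\qquad
\|x\|=\max_{1\le i\le d}\|x\|_i\,,\qquad
\Lambda=\|(1,\dots,1)\|\,.
\end{equation}
Since $D(i,i)=0$, we have
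\begin{equation}\label{eq:compare}
|x|_\infty\le\|x\|\le\Lambda\,|x|_\infty\,.
\end{equation}
The weights vary slowly enough that each $\|\cdot\|_i$ inherits the Euclidean contraction of a gradient step. On a sparse graph they also decay fast enough that $\Lambda$ is far smaller than $\sqrt d$.

\subsubsection{The bias bound}
\begin{theorem}[informal]
Under Assumption \ref{ass:convex}, for any interaction graph and any $0<h\le1/\beta$,
\[
\Winf(\pi_h,\pi)\le10\,\kappa\Lambda\sqrt{h\log(2d)}\,.
\]
If balls of radius $k$ contain at most $C(k+1)^n$ nodes, then $\Lambda^2\le2C(5\kappa\log(2d))^n$.
\end{theorem}
The precise statements are Theorems \ref{thm:main} and \ref{thm:CCNW}. They contain both forms of the main result of \cite{CCNW}: Theorem 2.4 there, on polynomial growth, and Theorem 2.2 there, on general graphs. No result of \cite{CCNW} is used. We take for granted only basic properties of Wasserstein distances and the fact that \eqref{eq:LD} has a unique strong solution which preserves $\pi$.

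\subsection{Organization of this paper}
Section \ref{sec:sparse} states the contraction lemma and the convergence bounds, whose complete proofs form Appendix \ref{app:main}. Section \ref{sec:general} gives a refinement, proved in Appendix \ref{app:general}, which the main theorem does not need. Section \ref{sec:conclusions} contains closing remarks.

\subsection{Notations}
The coordinates of $x\in\bR^d$ are $x^{(1)},\dots,x^{(d)}$, and its Euclidean and maximum norms are $|x|_2$ and $|x|_\infty$. For a matrix, $|\cdot|_2$ is the spectral norm and $\preceq$ is the semidefinite order. Double bars always refer to \eqref{eq:norm}. Constants hidden in $O(\cdot)$ do not depend on $\alpha,\beta,h,d$ or $n$.

\section{One-Step Contraction under Sparse Interactions}\label{sec:sparse}
\subsection{Sparse graphical models}\label{sec:graph}
We use the model of \cite{CCNW}. Let $G$ be an undirected graph on $\{1,\dots,d\}$. For $k\ge0$, let $\sfN_k(i)$ be the set of nodes within $k$ edges of $i$, including $i$ itself, and let $s_k=\max_i|\sfN_{2k}(i)|$.
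\begin{assumption}\label{ass:sparse}
The potential is a sum $V=\sum_{i=1}^dV_i$ in which $V_i$ involves only the variables $x^{(j)}$ with $j\in\sfN_1(i)$.
\end{assumption}
Two variables in the same term may be two edges apart, so the natural distance is
\[
D(i,j)=\min\{k\ge0:\ j\in\sfN_{2k}(i)\}\in\{0,1,2,\dots,\infty\}\,.
\]
It satisfies the triangle inequality, and its balls of radius $k$ have at most $s_k$ nodes. If $D(j,l)>1$, then no $V_i$ involves both $x^{(j)}$ and $x^{(l)}$. Hence
\begin{equation}\label{eq:local}
\partial_j\partial_lV\equiv0\quad\text{whenever }D(j,l)>1\,.
\end{equation}

\subsection{Convergence bound for unadjusted Langevin}
Assumption \ref{ass:sparse} is used only through the following deterministic lemma.
\begin{lemma}\label{lem:contract}
Under Assumptions \ref{ass:convex} and \ref{ass:sparse}, for $0<h\le1/\beta$ and $x,y\in\bR^d$,
\begin{align}
\|x-y-h(\nabla V(x)-\nabla V(y))\|&\le\big(1-\tfrac23\alpha h\big)\|x-y\|\,,\label{eq:contract}\\
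\|\nabla V(x)-\nabla V(y)\|&\le\tfrac43\beta\,\|x-y\|\,.\label{eq:lip}
\end{align}
Both inequalities also hold for each seminorm $\|\cdot\|_i$.
\end{lemma}
\begin{proof}[Sketch of proof]
When the variables are grouped by their distance from $i$, the Hessian is block tridiagonal. The weights multiply its two off-diagonal bands by $e^{\pm\theta}$, which is a perturbation of norm at most $\alpha/3$. See Appendix \ref{app:contract} for the full proof.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:convex} and \ref{ass:sparse}, let $0<h\le1/\beta$ and put
\[
q=e^{-\alpha h}\,,\qquad\delta=h\sqrt{\bE_\pi[|\nabla V|_\infty^2]}+3\sqrt{h\log(2d)}\,.
\]
Then
\begin{equation}\label{eq:main}
\Winf(\pi_h,\pi)\le2\kappa\Lambda\delta\le10\,\kappa\Lambda\sqrt{h\log(2d)}\,,
\end{equation}
and for every $k\ge0$,
\begin{equation}\label{eq:finite}
\Winf(\rho_{kh},\pi)\le q^kW_2(\rho_0,\pi_h)+\Winf(\pi_h,\pi)\,.
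\end{equation}
\end{theorem}
\begin{proof}[Sketch of proof]
Run the chain and the stationary diffusion with the same noise. Each step shrinks their root mean square distance in $\|\cdot\|$ by the fraction $\frac23\alpha h$ and adds an error of at most $\frac43\beta h\Lambda\delta$. The two effects balance at $2\kappa\Lambda\delta$. See Appendix \ref{app:coupling} for the full proof.
\end{proof}

It remains to estimate $\Lambda$, which is a matter of counting nodes. This is done in Appendix \ref{app:count} and gives the bounds of \cite{CCNW}.

\begin{theorem}\label{thm:CCNW}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $s_k\le C(k+1)^n$ for all $k$, where $C\ge1$ and $n\in\bN$, then
\[
\Winf(\pi_h,\pi)\le10\,\kappa\sqrt{h\log(2d)}\,\min\Big\{\sqrt{2C}\,\big(5\kappa\log(2d)\big)^{n/2},\ \sqrt d\Big\}\,.
\]
\item[(ii)] For an arbitrary graph, let $r_m=\lceil e^2mh\beta+\log\sqrt d\,\rceil$. If $N\ge1$ satisfies $q^N\sqrt{s_{r_N}}<1$, then
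\[
\Winf(\pi_h,\pi)\le\frac{2\beta\sum_{m=1}^Nq^{m-1}\sqrt{s_{r_m}}}{1-q^N\sqrt{s_{r_N}}}\Big(h^2\sqrt{\bE_\pi[|\nabla V|_\infty^2]}+3h^{3/2}\sqrt{\log(2d)}\Big)\,.
\]
\end{enumerate}
In both cases, adding $q^kW_2(\rho_0,\pi_h)$ to the right side gives a bound on $\Winf(\rho_{kh},\pi)$.
\end{theorem}

\begin{remark}
Requiring $C\ge1$ loses no generality. Since $10\sqrt{2}\le21\log(2d)$, part (i) gives
\[
\Winf(\pi_h,\pi)\le\sqrt{h\log(2d)}\,\min\Big\{\big(21\sqrt C\,\kappa\log(2d)\big)^{\frac n2+1},\ 10\,\kappa\sqrt d\Big\}\,.
\]
This is \cite[Theorem 2.4]{CCNW}, including the uniformity of its constant in $n$. Part (ii) is \cite[Theorem 2.2]{CCNW} with $q^N\sqrt{s_{r_N}}$ in place of $2q^N\sqrt{s_{r_N}}$, so its hypothesis is weaker and its bound is smaller.
\end{remark}

\subsection{Examples of sparse graphical models}
\begin{example}\label{ex:product}
If $G$ has no edges, then $\|\cdot\|=|\cdot|_\infty$ and $\Lambda=1$, and our proof reduces to the one for product measures in \cite[Example 1.2]{CCNW}. For $\pi=\mathcal N(0,I)$ and $h\le1$, one has $\pi_h=\mathcal N(0,(1-h/2)^{-1}I)$. The triangle inequality then gives $\Winf(\pi_h,\pi)\ge\frac h4\sqrt{\bE_\pi[|x|_\infty^2]}$, which is of order $h\sqrt{\log(2d)}$. So the logarithm in \eqref{eq:main} cannot be removed.
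\end{example}
\begin{example}
If $G$ is a subgraph of the lattice $\bZ^n$, then $s_k\le(4k+1)^n$, and Theorem \ref{thm:CCNW}(i) applies with $C=4^n$.
\end{example}

\section{Discussions and Refinement}\label{sec:general}
The proof of Lemma \ref{lem:contract} uses only the size of the perturbation created by the weights. To first order in $\theta$ this perturbation is antisymmetric, which allows the weights to decay on the shorter scale $\sqrt\kappa$. The same scale governs the inverses of positive definite band matrices \cite{DMS}. In addition, the coupling can be measured in a single seminorm $\|\cdot\|_i$, and then no maximum over coordinates appears. These two observations give the following bounds.

\begin{proposition}\label{prop:refine}
Under the hypotheses of Theorem \ref{thm:CCNW}(i), let $c_n=\sqrt{C\,5^n\,n!}$. Then
\begin{equation}\label{eq:sharp}
\Winf(\pi_h,\pi)\le10\,c_n\,\kappa^{1+n/4}\sqrt{h\log(2d)}\,.
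\end{equation}
For any set $J$ of $K$ coordinates, the marginals on $J$ satisfy
\begin{equation}\label{eq:marginal}
W_2(\pi_h^J,\pi^J)\le5\,c_n\,\kappa^{1+n/4}\sqrt{Kh}\,.
\end{equation}
\end{proposition}

By Example \ref{ex:product}, the dependence of \eqref{eq:sharp} on $d$ is optimal when the other parameters are fixed. The exponent of $\kappa$ falls from $1+n/2$ to $1+n/4$, confirming the expectation in \cite[Remark 2.5]{CCNW} that it can be lowered. A marginal bound of order $\sqrt{Kh}$ was first proved in \cite[Theorem 1.1]{LZ}, with the factor $\kappa^{1+n}$ and for $h$ at most of order $\alpha/\beta^2$. Inequality \eqref{eq:marginal} improves the exponent and the range of $h$. It does not recover the relative entropy bounds of \cite{LZ} or their results for nonconvex potentials.

\section{Conclusions}\label{sec:conclusions}
Delocalization of bias under sparse interactions follows from the same coupling as the classical $W_2$ bound, once the error is measured in the norm \eqref{eq:norm}. One matrix identity replaces the expansion of the propagator, the multi-step coupling and the choice of a block length. The graph enters the final bound only through the number $\Lambda$. It would be interesting to know whether such weights also shorten the analysis of the kinetic samplers in \cite{CCNW2}.

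\appendix
\section{Proofs for the Convergence Bounds}\label{app:main}
\subsection{Contraction of the gradient step}\label{app:contract}
\begin{proof}[Proof of Lemma \ref{lem:contract}]
It suffices to treat $\|\cdot\|_i$ for a fixed $i$. Write $\|z\|_i=|Mz|_2$, where $M$ is diagonal with $M_{jj}=e^{-\theta D(i,j)}$. We have $\nabla V(x)-\nabla V(y)=A(x-y)$, where $A=\int_0^1\nabla^2V(y+u(x-y))\,\rd u$ is symmetric and $\alpha I\preceq A\preceq\beta I$.

Let $P_k$ be the coordinate projection onto the shell $\{j:D(i,j)=k\}$, and let $U=\sum_{k\ge0}P_kAP_{k+1}$. The shells are disjoint, so for every $v$,
\begin{equation}\label{eq:U}
|Uv|_2^2=\sum_{k\ge0}|P_kAP_{k+1}v|_2^2\le|A|_2^2\sum_{k\ge0}|P_{k+1}v|_2^2\le|A|_2^2\,|v|_2^2\,.
\end{equation}
Thus $|U|_2\le\beta$. If $A_{jl}\ne0$, then by \eqref{eq:local} either $j$ and $l$ lie in equal or adjacent shells, or $M_{jj}=M_{ll}=0$. Comparing entries therefore gives
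\begin{equation}\label{eq:conj}
MA=(A+F)M\,,\qquad F=(e^\theta-1)U+(e^{-\theta}-1)U^T\,.
\end{equation}
Since $\theta\le1/7$, we have $|F|_2\le(e^\theta-e^{-\theta})|U|_2\le\frac73\theta|U|_2\le\alpha/3$. Also $|I-hA|_2\le1-\alpha h$, because $h\le1/\beta$. With $z=x-y$, we conclude that
\begin{align*}
\|z-hAz\|_i&=|(I-hA-hF)Mz|_2\le\big(1-\alpha h+\tfrac13\alpha h\big)\|z\|_i\,,\\
\|Az\|_i&=|(A+F)Mz|_2\le\tfrac43\beta\,\|z\|_i\,.\qedhere
\end{align*}
\end{proof}

\subsection{A one-step coupling argument}\label{app:coupling}
We need two known moment bounds, which \cite{CCNW} also uses; for the sub-Gaussianity of $\nabla V$ see \cite{AC}. We include their proofs.
\begin{lemma}\label{lem:moments}
Under Assumption \ref{ass:convex}, we have $\bE[|B_t|_\infty^2]\le4t\log(2d)$ and $\bE_\pi[|\nabla V|_\infty^2]\le4\beta\log(2d)$.
\end{lemma}
\begin{proof}
Suppose that $\bE[e^{\lambda Z^{(j)}}]\le e^{\lambda^2\sigma^2/2}$ for all $j$ and all real $\lambda$. With $g\sim\mathcal N(0,1)$ independent of $Z$, Jensen's inequality gives
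\[
e^{\bE[|Z|_\infty^2]/(4\sigma^2)}\le\sum_j\bE\big[e^{(Z^{(j)})^2/(4\sigma^2)}\big]=\sum_j\bE\big[e^{gZ^{(j)}/(\sqrt2\sigma)}\big]\le d\,\bE\big[e^{g^2/4}\big]=\sqrt2\,d\,.
\]
Hence $\bE[|Z|_\infty^2]\le4\sigma^2\log(2d)$. The hypothesis holds for $B_t$ with $\sigma^2=t$. It holds for $\nabla V$ under $\pi$ with $\sigma^2=\beta$: exponentiate and integrate the Taylor bound
\[
\lambda\partial_jV(x)-V(x)\le\tfrac12\beta\lambda^2-V(x-\lambda\mathbf e_j)\,,
\]
where $\mathbf e_j$ is the $j$-th coordinate vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The map $x\mapsto x-h\nabla V(x)$ is $q$-Lipschitz in $\ell^2$. So one step of \eqref{eq:ULA} is a $q$-contraction for $W_2$ on the complete space of laws with finite second moment. Its fixed point is $\pi_h$, and $W_2(\rho_{kh},\pi_h)\le q^kW_2(\rho_0,\pi_h)$. Since $\Winf\le W_2$, the triangle inequality gives \eqref{eq:finite}.

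Now take $X_0\sim\pi_h$, $Y_0\sim\pi$ and $B$ independent, and drive both \eqref{eq:LD} and \eqref{eq:ULA} by $B$. Then $X_{kh}\sim\pi_h$ and $Y_t\sim\pi$ at all times. For $kh\le t\le(k+1)h$ we have $Y_t-Y_{kh}=-\int_{kh}^t\nabla V(Y_s)\,\rd s+\sqrt2(B_t-B_{kh})$. By \eqref{eq:compare}, Minkowski's inequality and Lemma \ref{lem:moments},
\begin{equation}\label{eq:increment}
\sqrt{\bE[\|Y_t-Y_{kh}\|^2]}\le\Lambda\Big(h\sqrt{\bE_\pi[|\nabla V|_\infty^2]}+\sqrt{8h\log(2d)}\Big)\le\Lambda\delta\,.
\end{equation}
The noise cancels in the difference of the two processes:
\begin{align*}
X_{(k+1)h}-Y_{(k+1)h}={}&X_{kh}-Y_{kh}-h\big(\nabla V(X_{kh})-\nabla V(Y_{kh})\big)\\
&+\int_{kh}^{(k+1)h}\big(\nabla V(Y_t)-\nabla V(Y_{kh})\big)\,\rd t\,.
\end{align*}
Let $a_k=\sqrt{\bE[\|X_{kh}-Y_{kh}\|^2]}$, which is finite. Apply \eqref{eq:contract} to the first line, and \eqref{eq:lip} and \eqref{eq:increment} to the second. This gives
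\[
a_{k+1}\le\big(1-\tfrac23\alpha h\big)a_k+\tfrac43\beta h\Lambda\delta\,,
\]
so $\limsup_ka_k\le2\kappa\Lambda\delta$. By \eqref{eq:compare}, $\Winf(\pi_h,\pi)\le a_k$ for every $k$, which proves the first inequality in \eqref{eq:main}. The second holds because Lemma \ref{lem:moments} and $h\beta\le1$ give $\delta\le5\sqrt{h\log(2d)}$.
\end{proof}

\subsection{Counting nodes}\label{app:count}
\begin{proof}[Proof of Theorem \ref{thm:CCNW}]
By \eqref{eq:main} and \eqref{eq:finite}, we only have to bound $\Lambda$.

\smallskip\noindent\textbf{Proof for (i).} All weights are at most $1$, so $\Lambda^2\le d$. Next, let $R=\lfloor\frac72\kappa\log(2d)\rfloor$, and note that $R+1\le5\kappa\log(2d)$. A node with $D(i,j)>R$ has $e^{-2\theta D(i,j)}\le1/(2d)$. Therefore
\[
\Lambda^2\le s_R+\tfrac12\le2C\big(5\kappa\log(2d)\big)^n\,.
\]

\smallskip\noindent\textbf{Proof for (ii).} Put $S_N=\sum_{m=1}^Nq^{m-1}\sqrt{s_{r_m}}$. The limit $S_\infty$ is finite because $s_k\le d$. If $D(i,j)<\infty$, let $l\ge1$ be the first index with $D(i,j)\le r_l$. Since $e^2>7$, minimality gives $D(i,j)\ge7(l-1)h\beta$, and so
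\[
e^{-\theta D(i,j)}\le q^{l-1}=(1-q)\sum_{m\ge1}q^{m-1}\mathbf 1\{D(i,j)\le r_m\}\,.
\]
The remaining nodes have weight zero. Taking $\ell^2$ norms in $j$ and using $1-q\le\alpha h$, we get $\Lambda\le\alpha hS_\infty$.

We have $r_{N+m}\le r_N+r_m$. Also $s_{a+b}\le s_as_b$, because $\sfN_{2a+2b}(i)$ is the union of the sets $\sfN_{2b}(j)$ over $j\in\sfN_{2a}(i)$. Hence $S_\infty\le S_N+q^N\sqrt{s_{r_N}}\,S_\infty$, and
\[
2\kappa\Lambda\delta\le2\beta S_\infty\,h\delta\le\frac{2\beta S_N}{1-q^N\sqrt{s_{r_N}}}\,h\delta\,.\qedhere
\]
\end{proof}

\section{Proof for the Refined Bounds}\label{app:general}
\begin{proof}[Proof of Proposition \ref{prop:refine}]
Throughout this proof we take $\theta=1/(7\sqrt\kappa)$ in \eqref{eq:norm}.

\smallskip\noindent\textbf{Lemma \ref{lem:contract} still holds.} Keep the notation of Appendix \ref{app:contract}. Identity \eqref{eq:conj} and the bound $|F|_2\le\frac73\theta|U|_2$ remain valid. So $|F|_2\le\beta/3$, which gives \eqref{eq:lip}.

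Let $p=1-\alpha h$ and $A'=A-\alpha I$. Then $0\preceq hA'\preceq pI$, so $h|A'v|_2^2\le p\,v^TA'v$. Replacing $A$ by $A'$ does not change $U$, so \eqref{eq:U} gives $h|U|_2\le p$ as well as $|U|_2\le\beta$. For a unit vector $v$ we obtain
\[
h|Fv|_2^2\le\tfrac{49}9\theta^2p\beta=\tfrac19p\alpha\,,\qquad
|v^TFv|=(e^\theta+e^{-\theta}-2)\,|v^TUv|\le2\theta^2\beta\le\tfrac19\alpha\,.
\]
Since $I-hA-hF=pI-h(A'+F)$, it follows that
\begin{align*}
|(I-hA-hF)v|_2^2&\le p^2-2ph\,v^TA'v-2ph\,v^TFv+2h^2|A'v|_2^2+2h^2|Fv|_2^2\\
&\le p^2+\tfrac49p\alpha h\le\big(p+\tfrac13\alpha h\big)^2\,.
\end{align*}
This gives \eqref{eq:contract}. The proof of Theorem \ref{thm:main} now applies unchanged.

\smallskip\noindent\textbf{Proof of \eqref{eq:sharp}.} Let $u=e^{-2\theta}$, so that $(1-u)^{-1}\le1+1/(2\theta)\le5\sqrt\kappa$. Using $(k+1)^n\le n!\binom{k+n}{n}$ and the binomial series, we find
\[
\sum_ju^{D(i,j)}=(1-u)\sum_{k\ge0}u^k|\sfN_{2k}(i)|\le\frac{C\,n!}{(1-u)^n}\le c_n^2\,\kappa^{n/2}\,.
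\]
Thus $\Lambda\le c_n\kappa^{n/4}$, and \eqref{eq:main} gives \eqref{eq:sharp}.

\smallskip\noindent\textbf{Proof of \eqref{eq:marginal}.} The sub-Gaussian bound in the proof of Lemma \ref{lem:moments} implies $\bE_\pi[(\partial_jV)^2]\le\beta$. For a fixed $i$ we may therefore replace \eqref{eq:increment} by
\[
\sqrt{\bE[\|Y_t-Y_{kh}\|_i^2]}\le\Lambda\max_j\sqrt{\bE[|Y_t^{(j)}-Y_{kh}^{(j)}|^2]}\le\Lambda\big(h\sqrt\beta+\sqrt{2h}\big)\le\tfrac52\Lambda\sqrt h\,.
\]
The recursion of Appendix \ref{app:coupling}, written for $\|\cdot\|_i$, then yields
\[
\limsup_{k\to\infty}\bE[|X_{kh}^{(i)}-Y_{kh}^{(i)}|^2]\le\limsup_{k\to\infty}\bE[\|X_{kh}-Y_{kh}\|_i^2]\le25\,\kappa^2\Lambda^2h\,.
\]
The coupling does not depend on $i$, so summing over $i\in J$ proves \eqref{eq:marginal}.
\end{proof}

\end{document}
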